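# How Far Is Equal-Treatment Ranking from Sorting? Sharp Locality Gaps for Position-Based Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the position-based click model, the best ranking for one user type is found by sorting, so every suboptimal ranking can be improved by a swap. Under *equal treatment*, where $N$ user types share one ranking, this fails. We ask what fraction of the optimal click rate a ranking can lose if no rearrangement of $r$ items improves it. Our contributions are as follows. i) We determine this loss up to absolute constants, uniformly in the numbers of items and positions. It is $0$ for one type, $\Theta(1/(r\ln^2 r))$ for two types, and $\Theta(1/r)$ for three or more. The two-type bound rests on a sharp quantitative form of the planar Morse–Sard theorem. ii) The same rates give the optimal long-run regret per round of bandit policies that must improve a ranking safely, $r$ items at a time. iii) For the Nash criterion, and for every other non-affine concave utility, the loss does not tend to zero with $r$, even for two types. The first result also gives the sharp suboptimality of $r$-cyclically monotone matchings in quadratic optimal transport, in every fixed dimension.

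## 1 Introduction

Online learning to rank (ONL2R) improves a displayed list using the clicks it receives. Many ONL2R policies work by comparing or exchanging pairs of items [3–6]. Such changes are easy to test and disturb the list very little. For homogeneous users they also lose nothing: by the rearrangement inequality, a list that no swap improves is optimal.

Zhou et al. [1] introduced a position-based model with $N$ user types, each having its own item means and position preferences. Their personalized treatment still amounts to sorting. For their equal treatment, they observe that the optimum need not be a sorted list, and their policies optimize over all permutations. This leaves open how much of the structure of sorting survives:

> *How many items must be moved at once to improve a shared ranking, and how does the answer depend on the number of user types?*

We call the largest relative loss of a ranking that no $r$-item change improves the *locality gap* $G_N(r)$. For fixed $N\ge2$, known arguments place it between order $r^{-2}$ and order $r^{-1}$ (see Section 2). Closing this range raises three difficulties. First, the standard tight examples for local search in matchings have rank growing with $r$, while our click matrix has rank at most $N$. Second, two types form a critical case in which a volume argument gives no improvement over $1/r$. Third, positions may contribute at arbitrarily many scales, and treating the scales separately would lose the logarithmic factors that we want to determine.

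Our results are as follows.

- **The locality gap.** We have $G_1(r)=0$, and we prove
$$G_2(r)=\Theta\Big(\frac1{r\ln^2 r}\Big),\qquad G_N(r)=\Theta\Big(\frac1r\Big)\quad(N\ge3)$$
with absolute constants (Theorems 1 and 2). No fixed $r$ guarantees optimality for two types, and three types are already as bad, up to a constant, as arbitrarily many.
- **Safe incremental learning.** We give a policy, LocalRank, whose regret per round is asymptotically at most the corresponding rate. No safe policy that moves $r$ items at a time does better in the worst case (Theorem 3).
- **General collective utilities.** For smooth concave utilities, the upper bound persists up to a term that is small when no position attracts much attention. Without such a condition, it fails for every non-affine concave utility (Theorem 4).

## 2 Related Work

Three lines of work are relevant.

**1) ONL2R by pairwise comparison.** Position-based bandits were analyzed in [2]. TopRank [3] learns pairwise preferences, BubbleRank [4] safely improves a base list by swaps, and GRAB [5] and UniRank [6] explore a small neighborhood of a leader. All of them rely on a single order of item attractiveness. With several types, the utilitarian problem is a maximum-weight matching, which an unrestricted semi-bandit policy learns with sublinear regret [7]. Rank-one and arbitrary position effects are compared for a different choice model in [8]. We study the local structure of the objective at the ranks in between.

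**2) Short exchanges and cyclic monotonicity.** For arbitrary nonnegative weights, the classical short-augmentation argument (see, e.g., [9]) gives $G_N(r)\le1/r$. Our upper bound for $N\ge3$ is this argument and is not new. In convex analysis, a matching that no $r$-exchange improves is called $r$-cyclically monotone, and monotonicity for all $r$ characterizes optimality [10]. Asplund's example, a planar rotation by $\pi/r$, is $r$-cyclically monotone [11, 12]. It loses a fraction of order $1-\cos(\pi/r)$, which gives $G_2(r)=\Omega(r^{-2})$. Swap heuristics for optimal transport are studied in [13]. We know of no earlier determination of the rate in any fixed dimension $N\ge2$.

**3) Critical values and fractal curves.** Our upper bound uses Minty's change of variables $(x,y)\mapsto x+y$ [14] to reach a question about critical values. Bates [15] proved that the critical values of a $C^{1,1}$ function on the plane have measure zero. Yomdin's entropy estimates [16] give no decay rate at this borderline smoothness. Lemma 1 supplies a rate, which we have not seen stated before. Our lower bounds use curves in the tradition of Hilbert, Moore and Osgood [17], Whitney's critical arc [18], and Assouad's snowflake embeddings [19]. We show how to turn such curves into locally optimal rankings.

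## 3 System model and problem formulation

**1) System Setup.** We use the model of [1], with $N$ user types, $M$ arms and $K\le M$ displayed positions. Type $i$ has arrival rate $\lambda_i>0$, arm means $\mu_{i,j}\in[0,1]$, and position preferences $\rho_{i,k}\ge0$, where $\sum_i\lambda_i=\sum_k\rho_{i,k}=1$.

We add $M-K$ hidden positions with $\rho_{i,k}=0$. A *ranking* is then a bijection $\sigma$ from positions to arms (the inverse of the convention in [1]). The utility of type $i$ and the collective utility function (CUF) are
$$u_i(\sigma)=\sum_k\rho_{i,k}\mu_{i,\sigma(k)},\qquad \Gamma(\sigma)=\sum_i\lambda_if(u_i(\sigma)),$$
and $\Gamma^*=\max_\sigma\Gamma(\sigma)$. Except in Theorem 4, the CUF is utilitarian, meaning $f(u)=u$. With $x_j=(\mu_{i,j})_i$ and $y_k=(\lambda_i\rho_{i,k})_i$ in $\mathbb R_+^N$, this reads
$$\Gamma(\sigma)=\sum_k\theta(\sigma(k),k),\qquad\theta(j,k)=\langle x_j,y_k\rangle.\tag{1}$$

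**2) Agent-User Interaction Protocol.** In each round, the agent chooses a ranking without using the current user's type. A user of type $i$ arrives with probability $\lambda_i$, examines position $k$ with probability $\rho_{i,k}$, and clicks the arm $j$ there with probability $\mu_{i,j}$. The agent sees which arm was clicked, if any. A displayed pair $(j,k)$ is therefore clicked with probability $\theta(j,k)$.

**3) Locality and Regret Modeling.** For $r\ge2$, let $\mathcal N_r(\sigma)$ be the set of rankings that differ from $\sigma$ in at most $r$ positions. The case $r=2$ allows one swap of displayed arms or one replacement. We call $\sigma$ *$r$-stable* if it maximizes $\Gamma$ over $\mathcal N_r(\sigma)$, and *strictly* $r$-stable if it is the only maximizer. Define
$$G_N(r)=\sup\big(1-\Gamma(\sigma)/\Gamma^*\big),$$
where the supremum is over all $M$ and $K$, all $N$-type instances with $\Gamma^*>0$, and all $r$-stable $\sigma$. The rearrangement inequality gives $G_1(r)=0$.

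If $\sigma_s$ is displayed in round $s$, put $R(t)=\sum_{s\le t}(\Gamma^*-\Gamma(\sigma_s))$. Its expectation is the equal-treatment regret of [1].

A policy is *$(r,\delta)$-incremental* if it maintains an incumbent $\sigma$, starting from a given ranking, and meets two conditions:

- Every displayed ranking and every replacement for the incumbent lies in $\mathcal N_r(\sigma)$.
- On every instance, with probability at least $1-\delta$, no replacement ever decreases $\Gamma$.

## 4 Policy design and analysis

Section 4.1 presents the geometric tools, Section 4.2 the policy, and Section 4.3 the main results. Complete proofs are in the supplementary material.

### 4.1 Preliminaries

**1) Notations and Terminologies.** We write $|\cdot|$ for the Euclidean norm. The *cycles of $\tau$ relative to $\sigma$* are the cycles of the permutation $\pi=\sigma^{-1}\circ\tau$ of positions. If $C$ is a union of cycles, let $\sigma_C$ equal $\tau$ on $C$ and $\sigma$ elsewhere. This is again a ranking, and the changes in each $u_i$ add over disjoint cycles.

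A *split* of $\tau$ exchanges its arms at two positions $k$ and $l=\pi^s(k)$ of the same cycle. It detaches $\{\pi(k),\dots,\pi^s(k)\}$ as a separate cycle. By (1), its *loss*, the decrease in $\Gamma(\tau)$, equals
$$\langle x_{\tau(k)}-x_{\tau(l)},\,y_k-y_l\rangle.\tag{2}$$

**2) A Planar Inequality.** The following lemma is the source of the factor $\ln^2r$.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that, if $m\ge2$ and $w_1,\dots,w_m\in\mathbb R^2$ satisfy $|w_a-w_b|^2\ge|a-b|$ for all $a,b$, then*
$$\max_{a,b}|w_a-w_b|^2\ge c_0\,m\ln^2m.$$

To see the connection with Sard's theorem, take a function $h$ on the unit square with 1-Lipschitz gradient. Any two critical points satisfy $|h(z)-h(z')|\le|z-z'|^2$. So if $h$ has $m$ critical values that are $\zeta$-separated, Lemma 1 gives $m\zeta=O(1/\ln^2m)$.

**3) Cheap Splits.** Lemma 1 lets us shorten cycles at small loss.

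**Lemma 2.** *Let $N=2$ and $m\ge2$. Let $A$ be a set of positions in one cycle of $\tau$ relative to $\sigma$, with $\theta(\tau(k),l)\le B$ for all $k,l\in A$. There is a sequence of splits at positions of $A$ that leaves fewer than $m$ positions of $A$ in each cycle and has total loss at most $2B|A|/(c_0m\ln^2m)$.*

**4) Extremal Curves.** Let $d_K$ denote cyclic distance on $\mathbb Z_K$. For a finite set $X\subset\mathbb R$, two points of the grid $X^N$ are adjacent if they differ in one coordinate, where they take consecutive values of $X$.

**Lemma 3.** *Let $N\in\{2,3\}$, $n\ge1$ and $K=2^{Nn}$. There is a set $X\subset[0,S]$ of $2^n$ numbers with consecutive gaps at least $1$, and a Hamiltonian cycle $(p_k)_{k\in\mathbb Z_K}$ of $X^N$, such that*
$$|p_j-p_k|^2>2^{-N}d_K(j,k)\qquad(j\ne k).$$
*Here $S^2=Kn^2/4$ if $N=2$, and $S^2\le2K$ if $N=3$.*

Half of the planar cycle, scaled by 2, shows that Lemma 1 is sharp up to its constant.

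### 4.2 Incremental policy design for equal treatment

For a pair $e=(j,k)$ with $k\le K$, let $T_e$ count its displays and let $\hat\theta_e$ be its click frequency, initially zero. Put $\mathrm{rad}(0)=1$ and $\mathrm{rad}(T)=\sqrt{\ln(4MKT^2/\delta)/(2T)}$ for $T\ge1$. Define $\overline\Gamma(\sigma)$ and $\underline\Gamma(\sigma)$ by summing $\hat\theta_e+\mathrm{rad}(T_e)$ and $\hat\theta_e-\mathrm{rad}(T_e)$, respectively, over the displayed pairs of $\sigma$. These are standard semi-bandit confidence bounds, as in [7].

**Algorithm 1: The LocalRank Policy.** Given $r$, $\delta$ and an initial incumbent $\sigma$, repeat:

1. Choose $\tau\in\mathcal N_r(\sigma)$ maximizing $\overline\Gamma$.
2. Display $\sigma$ for one round and $\tau$ for one round.
3. If the bounds computed in Step 1 satisfy $\underline\Gamma(\tau)>\overline\Gamma(\sigma)$, set $\sigma\leftarrow\tau$.
4. Update the counts and frequencies.

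LocalRank uses neither the type labels nor their number.

### 4.3 Locality and regret analysis

For a sufficiently large absolute constant $C_0$, define
$$\epsilon_2(r)=\frac{C_0}{r\ln^2r},\qquad\epsilon_N(r)=\frac2r\quad(N\ge3).$$

**Theorem 1** (Short exchanges nearly reach the optimum). *Let $N,r\ge2$. For every ranking $\sigma$, there is a ranking $\tau$ with $\Gamma(\tau)\ge(1-\epsilon_N(r))\Gamma^*$ whose cycles relative to $\sigma$ all have length at most $r$. Moreover,*
$$\max_{\sigma'\in\mathcal N_r(\sigma)}\Gamma(\sigma')-\Gamma(\sigma)\ \ge\ \frac r{4K+r}\Big((1-\epsilon_N(r))\Gamma^*-\Gamma(\sigma)\Big)_+.\tag{3}$$
*In particular, $G_N(r)\le\epsilon_N(r)$. These statements hold for every objective of the form (1) with $x_j,y_k\in\mathbb R_+^N$ and $y_k=0$ for $k>K$.*

*Proof Sketch.* Start from an optimal ranking and shorten its cycles. For two types, activate positions in increasing order of their contribution to $\Gamma^*$. When a cycle has about $r$ active positions, apply Lemma 2 to the lighter two thirds and charge the loss to the heaviest third. No position is charged twice. ∎

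**Theorem 2** (Matching lower bounds). *There is an absolute constant $c>0$ with the following property. For all $N,r\ge2$, some $N$-type instance has a strictly $r$-stable ranking $\sigma$ with*
$$\Gamma^*-\Gamma(\sigma)\ge c\,\epsilon_N(r).$$
*The instance has $M=K\le16r$, arm means in $[1/2,1]$, and position preferences in $[1/(2K),2/K]$. Consequently, $G_N(r)=\Theta(\epsilon_N(r))$.*

*Proof Sketch.* Place the arms along the cycle of Lemma 3. Place position $k$ almost midway between arms $k-1$ and $k$, slightly favoring arm $k$. The ranking $k\mapsto k-1$ is then wrong everywhere. Any partial correction needs a jump across the curve, which costs more than the correction gains. ∎

**Corollary 1** (Optimal transport). *Fix $d\ge2$, and match two equally large finite point sets in $[0,1]^d$. If no reassignment of at most $r$ pairs lowers the mean squared distance, then this mean exceeds the optimum by at most $2d\,\epsilon_d(r)$. The order in $r$ is sharp.*

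**Theorem 3** (Regret of incremental policies). *Let $N,r\ge2$ and $\delta\in(0,1)$. LocalRank is $(r,\delta)$-incremental. With probability at least $1-\delta$, it satisfies, for all $t\ge1$,*
$$R(t)\le\epsilon_N(r)\,\Gamma^*t+O\Big(\big(1+K/r\big)K\sqrt{Mt\ln(2Mt/\delta)}\Big).$$
*Conversely, there is an instance and an initial ranking on which every $(r,\delta)$-incremental policy has $R(t)\ge c\,\epsilon_N(r)\,t$ for all $t$, with probability at least $1-\delta$.*

*Proof Sketch.* By (3), an incumbent far below $(1-\epsilon_N(r))\Gamma^*$ is either improved substantially or has wide confidence intervals nearby. Both effects have bounded totals. The converse starts the policy at the ranking of Theorem 2. ∎

The linear term is the price of the incremental requirement, since unrestricted policies have sublinear regret [7].

**Theorem 4** (Concave CUFs). *Let $f$ be strictly increasing and concave on a nondegenerate interval $I\subseteq[0,1]$, and consider instances whose arm means lie in $I$.*

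*(a) Let $N,r\ge2$. Suppose that $f'\le L_f$, that $f'$ is $\beta$-Lipschitz, and that all $\rho_{i,k}\le\eta$. Then every $r$-stable ranking satisfies*
$$\Gamma^*-\Gamma(\sigma)\le L_f\,\epsilon_N(r)+\beta r\eta/2.$$

*(b) If $f$ is not affine, there is $c_f>0$ such that, for every $r\ge2$, some two-type instance has an $r$-stable ranking with $\Gamma^*-\Gamma(\sigma)\ge c_f$.*

*Proof Sketch.* For (a), apply Theorem 1 to the linearization of $\Gamma$ at $\sigma$. For (b), put a mediocre compromise arm in one prominent position. Replacing it creates an imbalance between the types that only many other changes can repair. ∎

Both parts apply to the Nash CUF, $f=\ln$, on any interval bounded away from zero.

## 5 A worked example

In place of simulations, we give an exact example for swaps. Take two equally frequent types with $\rho_1=(\frac12,\frac12,0)$ and $\rho_2=(0,\frac12,\frac12)$. There are four arms, and the table lists $4\theta$.

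| Arm and its means | Position 1 | Position 2 | Position 3 | Hidden |
|---|---|---|---|---|
| $a=(0,0)$ | **0** | 0 | 0 | 0 |
| $b=(1,0)$ | 1 | **1** | 0 | 0 |
| $c=(1,1)$ | 1 | 2 | **1** | 0 |
| $d=(0,1)$ | 0 | 1 | 1 | **0** |

The list $(a,b,c)$ has click rate $1/2$, and each of the six swaps leaves this rate unchanged. The list $(b,c,d)$ has click rate $1$.

This is the worst case for $r=2$. Every 2-stable $\sigma$ satisfies $\theta(\sigma(l),k)\le\theta(\sigma(k),k)+\theta(\sigma(l),l)$, and summing over an optimal ranking gives $\Gamma^*\le2\Gamma(\sigma)$. Hence $G_N(2)=1/2$ for all $N\ge2$.

## 6 Conclusion

The locality gap of utilitarian equal treatment has three regimes: zero for one type, $\Theta(1/(r\ln^2r))$ for two, and $\Theta(1/r)$ for more. We did not optimize constants, so the separation between two and three types is asymptotic in $r$. The instances of Theorem 2 let different types order the positions differently, as the model of [1] permits. The rate when all types agree on the order of positions remains open.

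# Supplementary Material

## A Proof of Lemma 1

We use one classical result.

**Proposition 1** (Gagliardo–Nirenberg–Sobolev; see [20]). *Every compactly supported Lipschitz function $v$ on $\mathbb R^2$ satisfies $\|v\|_{L^2}\le\|\nabla v\|_{L^1}$.*

Call a sequence *spread* if it satisfies the hypothesis of the lemma. A block of consecutive terms of a spread sequence is spread. For $j\ge0$, define
$$b_j=4^{-j}\inf\ \operatorname{area}\Big\{z:\min_a|z-w_a|\le2^j\Big\},$$
where the infimum is over spread sequences of length $4^j$. Thus $b_0=\pi$. We will prove
$$\sum_{j=0}^{J-1}\sqrt{b_j}\le780\,b_J\qquad(J\ge1).\tag{4}$$

**Step 1: Extending the index to the plane.** Fix a spread sequence of length $L=4^J$, and set
$$d(z)=\min_a|z-w_a|,\qquad F(z)=\min_a\big(a+4|z-w_a|^2\big).$$
For all indices $a,b$,
$$a\ge b-|w_a-w_b|^2\ge b-2|z-w_a|^2-2|z-w_b|^2.$$
If $a$ attains $F(z)$, it follows that, for every $b$,
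$$b+2|z-w_a|^2-2|z-w_b|^2\le F(z)\le b+4|z-w_b|^2.$$
Choosing $w_b$ nearest to $z$ gives $|z-w_a|\le\sqrt3\,d(z)$. The function $F$ is locally Lipschitz, and $\nabla F(z)=8(z-w_a)$ outside finitely many lines. Hence
$$|F(z)-b|\le4|z-w_b|^2\ \text{ for all }b,\qquad|\nabla F|\le14\,d\ \text{ almost everywhere}.\tag{5}$$

**Step 2: One scale.** Fix $j<J$ and put $s=4^j$. Divide the indices into blocks $\{(q-1)s+1,\dots,qs\}$, for $1\le q\le L/s$. Let $\chi(t)=\min\{1,(6-|t|)_+\}$ and $\psi(t)=\min\{1,(2-t)_+\}$, and define
$$v_q(z)=\chi\big(F(z)/s-q\big)\,\psi\big(d(z)/\sqrt s\big).$$

Suppose $|z-w_b|\le\sqrt s$ for some $b$ in block $q$. Then (5) gives $|F(z)-qs|\le5s$, so $v_q(z)=1$. Since the block is spread, $\|v_q\|_{L^2}\ge\sqrt{sb_j}$.

The function $v_q$ vanishes outside the closed set
$$E_q=\{d\le2\sqrt s,\ |F/s-q|\le6\}.$$
Almost everywhere on $E_q$,
$$|\nabla v_q|\le\frac{14d}s+\frac{\mathbf 1\{d\ge\sqrt s\}}{\sqrt s}\le\frac{15d}s.$$
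Each point belongs to at most 13 of the sets $E_q$. Applying Proposition 1 and summing over $q$ gives
$$\frac Ls\sqrt{sb_j}\le\frac{195}s\int_{\{d\le2\sqrt s\}}d(z)\,dz.$$
Equivalently,
$$L\sqrt{b_j}\le195\int_{\{d\le2^{j+1}\}}2^{-j}d(z)\,dz.\tag{6}$$

**Step 3: Summing over scales.** For each $z$, the geometric sum $\sum_{j<J}2^{-j}d(z)\mathbf 1\{d(z)\le2^{j+1}\}$ is at most 4. It vanishes if $d(z)>2^J$. Summing (6) therefore gives
$$L\sum_{j<J}\sqrt{b_j}\le780\operatorname{area}\{d\le2^J\}.$$
Taking the infimum over spread sequences proves (4).

Put $\alpha=1/3120$. We claim that $b_j\ge\alpha^2(j+1)^2$ for all $j$. This holds for $j=0$. If it holds for all $j<J$, then (4) gives
$$780\,b_J\ge\alpha J(J+1)/2\ge\alpha(J+1)^2/4,$$
which is the claim for $J$.

Finally, consider a spread sequence of length $m\ge2$ and diameter $D$. Choose $J$ with $4^J\le m<4^{J+1}$. Since $D^2\ge m-1\ge m/2$, we have $2^J\le2D$. The discs of radius $2^J$ around the first $4^J$ points thus lie in one disc of radius $3D$. Therefore
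$$9\pi D^2\ge4^Jb_J\ge\alpha^2(m/4)\log_4^2m.\qquad∎$$

## B Proof of Lemma 2

Splits at positions of $A$ only permute the arms held by those positions. So the hypothesis involving $B$ remains true throughout. If $B=0$, all such splits have zero loss, and we split until each cycle contains at most one position of $A$. Assume now that $B>0$.

For $i=1,2$, put $X_i=\max_{k\in A}x_{\tau(k),i}$ and $Y_i=\max_{l\in A}y_{l,i}$. Nonnegativity gives $X_iY_i\le B$. We can therefore choose $s_i>0$ with $s_iX_i\le\sqrt B$ and $Y_i/s_i\le\sqrt B$.

Suppose the current cycle contains at least $m$ positions of $A$. Let $k_1,\dots,k_m$ be $m$ successive ones in cyclic order. Using the current $\tau$, define
$$w_a=\big(s_ix_{\tau(k_a),i}+y_{k_a,i}/s_i\big)_{i=1,2}\in[0,2\sqrt B]^2.$$
By (2) and the inequality $uv\le(u+v)^2/4$, the split at $k_a,k_b$ has loss at most $|w_a-w_b|^2/4$.

Let $\kappa=\min_{a<b}|w_a-w_b|^2/(b-a)$. If $\kappa>0$, the points $w_a/\sqrt\kappa$ form a spread sequence with squared diameter at most $8B/\kappa$. Lemma 1 then gives $\kappa\le8B/(c_0m\ln^2m)$, and this also holds if $\kappa=0$. The minimizing pair thus gives a split of loss at most
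$$\frac{2B(b-a)}{c_0m\ln^2m}.$$

This split detaches a cycle containing exactly $b-a<m$ positions of $A$. Set that cycle aside, and repeat on the other piece until it too contains fewer than $m$ positions of $A$. The values $b-a$ sum to at most $|A|$, which proves the bound. ∎

## C Proof of Lemma 3

**The cycle.** We first construct a Hamiltonian cycle of $\{0,\dots,2^n-1\}^N$ that visits the vertices of each dyadic subcube consecutively. For $n=1$, take any Hamiltonian cycle of the square or cube.

To pass from $n$ to $n+1$, replace every vertex by a block of side 2. Color the new vertices black or white by the parity of their coordinate sum. For each directed edge of the old cycle, choose a new edge from a black vertex of the first block to a white vertex of the second. This is possible because each face of a block contains both colors.

Each block now has a white entrance and a black exit, and we join them by a Hamiltonian path within the block. If they are adjacent, delete their edge from a Hamiltonian cycle containing it. The only other case is a pair of opposite corners of a cube. There we use, up to symmetry,
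$$000,\ 100,\ 110,\ 010,\ 011,\ 001,\ 101,\ 111.$$
This completes the induction.

**The spacing.** Let $\nu(a)$ be the exponent of 2 in $a$. Define $\Phi(0)=0$ and
$$\Phi(a)-\Phi(a-1)=2^{N\nu(a)/2}\qquad(1\le a<2^n).$$
Let $X$ be the range of $\Phi$, and obtain $(p_k)$ by applying $\Phi$ to each coordinate of the cycle. The largest element of $X$ is
$$S=\sum_{h=0}^{n-1}2^{n-1-h}\,2^{Nh/2}.$$
For $N=2$, this equals $n2^{n-1}$. For $N=3$, it is at most $2^{3n/2-1}/(\sqrt2-1)\le\sqrt{2K}$.

Let $j\ne k$, and suppose the smallest dyadic subcube containing the corresponding grid vertices has side $2^h$. The cycle visits this subcube consecutively, so $d_K(j,k)<2^{Nh}$. In some coordinate the two vertices lie in different halves of the subcube, and the gap between those halves has length $2^{N(h-1)/2}$. Hence
$$|p_j-p_k|^2\ge2^{N(h-1)}>2^{-N}d_K(j,k).\qquad∎$$

## D Proof of Theorem 1

Choose an optimal $\sigma^*$ that differs from $\sigma$ in at most $2K$ positions. This is possible because arms displayed by neither ranking can stay in their hidden positions. Put $\omega_k=\theta(\sigma^*(k),k)$, so that $\sum_k\omega_k=\Gamma^*$. Both constructions below start from $\tau=\sigma^*$ and only subdivide its cycles.

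**The case $N\ge3$.** Cut each cycle of length $n>r$ into $\lceil n/r\rceil$ consecutive arcs of length at most $r$. Close each arc by giving its last position the arm that $\sigma$ places at its first position. Since $\theta\ge0$, the loss is at most the sum of $\omega_k$ over these last positions.

Rotate the cuts uniformly at random. Each position is then last with probability $\lceil n/r\rceil/n\le2/r$. So some choice of cuts has total loss at most $2\Gamma^*/r$.

**The case $N=2$.** For $r<6$, take $C_0$ large enough that $\epsilon_2(r)\ge1$, and use $\tau=\sigma$. Otherwise let $m=\lfloor r/3\rfloor\ge2$. No swap improves $\sigma^*$, and $\theta\ge0$, so
$$\theta(\sigma^*(k),l)\le\omega_k+\omega_l\qquad\text{for all }k,l.\tag{7}$$

Activate positions one at a time, in nondecreasing order of $\omega_k$. Whenever a cycle $C$ of the current $\tau$ reaches $3m$ active positions, perform the following *operation*. Let $P$ consist of the $m$ most recently activated positions of $C$, let $A$ consist of the other $2m$ active positions, and apply Lemma 2 to $A$.

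Each resulting piece has at most $(m-1)+m$ active positions. Thus, once all positions have been processed, every cycle has length less than $3m\le r$. It remains to bound the loss.

Consider an operation on $C$. Every earlier operation acted either on a set disjoint from $C$ or on a superset of $C$. Just after the last operation on a superset, if there was one, $C$ had at most $2m-1$ active positions. So all positions of $P$ were activated after every earlier operation that met $C$. In particular, the sets $P$ of different operations are disjoint.

Put $\omega=\min_{k\in P}\omega_k$. Every $l\in A$ has $\omega_l\le\omega$. We claim that each $k\in A$ currently holds an arm $\sigma^*(k')$ with $\omega_{k'}\le\omega$. This is clear if the arm at $k$ has never changed. Otherwise it last changed in an earlier operation that met $C$. Operations only permute arms among active positions, so $k'$ was active at that time. Hence $k'$ was activated before all of $P$, which proves the claim.

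By (7), Lemma 2 applies with $B=2\omega$. The loss of the operation is therefore at most
$$\frac{8\omega}{c_0\ln^2m}\le\frac8{c_0m\ln^2m}\sum_{k\in P}\omega_k.$$
Summing over the disjoint sets $P$ bounds the total loss by $8\Gamma^*/(c_0m\ln^2m)$. This is at most $\epsilon_2(r)\Gamma^*$ for a suitable $C_0$.

**Proof of (3).** Treat each nontrivial cycle of $\tau$ as a group. Merge two groups whenever both have at most $r/2$ positions. At the end, every group has at most $r$ positions, and at most one has $r/2$ or fewer. The groups cover at most $2K$ positions, so there are at most $4K/r+1$ of them.

Their gains $\Gamma(\sigma_C)-\Gamma(\sigma)$ sum to $\Gamma(\tau)-\Gamma(\sigma)$. If the right side of (3) is positive, the best group therefore satisfies (3). Otherwise $\sigma'=\sigma$ does. ∎

## E Proof of Theorem 2 and Corollary 1

Splitting a type into identical copies does not change $\Gamma$, so it suffices to treat $N\in\{2,3\}$. Let $K$ be the smallest power of $2^N$ that is at least $2r$. Then $4\le K\le16r$. Take $(p_k)$ from Lemma 3, put $\gamma=2^{-N}$, and index both arms and positions by $\mathbb Z_K$.

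**Step 1: The costs.** Let $\ell_k=|p_k-p_{k-1}|\ge1$, and define
$$q_k=\frac{p_{k-1}+p_k}2+\frac\gamma{2\ell_k^2}(p_k-p_{k-1}),\qquad H(j,k)=|p_j-q_k|^2-|p_k-q_k|^2.$$
The point $q_k$ lies on the segment from $p_{k-1}$ to $p_k$, so $q_k\in[0,S]^N$. We claim that
$$H(k,k)=0,\qquad H(k-1,k)=\gamma,\qquad H(j,k)>\gamma\,d_K(j,k)\ \text{ for }j\notin\{k-1,k\}.\tag{8}$$

Write $\ell=\ell_k$. Let $s$ be the component of $p_j-p_{k-1}$ in the direction of $p_k-p_{k-1}$, and let $v$ be the norm of its orthogonal component. Expanding the squares gives
$$H(j,k)=v^2+(s-\ell)(s-\gamma/\ell).$$
This proves the two equalities in (8).

Now let $j\notin\{k-1,k\}$. Because $p_{k-1}$ and $p_k$ are adjacent in a product grid, either $s\ge\ell$ or $s\le0$.

- If $s\ge\ell$, then $\gamma/\ell\le\ell$ gives $H(j,k)\ge v^2+(s-\ell)^2=|p_j-p_k|^2>\gamma d_K(j,k)$.
- If $s\le0$, then $H(j,k)\ge v^2+s^2+\gamma=|p_j-p_{k-1}|^2+\gamma>\gamma\,(d_K(j,k-1)+1)\ge\gamma d_K(j,k)$.

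This proves (8).

**Step 2: A strict local minimum.** Put $H(\tau)=\sum_kH(\tau(k),k)$. The identity ranking has cost $0$, which is optimal. The shift $\sigma(k)=k-1$ has cost $\gamma K$.

Let $\tau\in\mathcal N_r(\sigma)$ with $\tau\ne\sigma$. Choose integers $a_k\equiv\tau(k)-k\pmod K$ with $|a_k|=d_K(\tau(k),k)$. Since $\tau$ is a permutation, $\sum_ka_k$ is a multiple of $K$.

If this sum is nonzero, then $\sum_k|a_k|\ge K$. If it is zero, the positive and negative parts balance. At least $K-r$ of the $a_k$ equal $-1$, so again $\sum_k|a_k|\ge2(K-r)\ge K$.

Moreover, some $a_k$ lies outside $\{-1,0\}$, since otherwise their sum would lie strictly between $-K$ and $0$. By (8),
$$H(\tau)>\gamma\sum_k|a_k|\ge\gamma K=H(\sigma).$$

**Step 3: The click model.** Put $Z_i=\sum_k(S+q_{k,i})$ and $Z=\sum_iZ_i\le2NKS$. Define
$$\mu_{i,j}=\frac{S+p_{j,i}}{2S},\qquad\rho_{i,k}=\frac{S+q_{k,i}}{Z_i},\qquad\lambda_i=\frac{Z_i}Z.$$
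These parameters are normalized and lie in the stated ranges. Every ranking uses each arm once, so
$$\Gamma(\tau)=\frac1{2SZ}\sum_k\langle S\mathbf 1+p_{\tau(k)},S\mathbf 1+q_k\rangle=\Gamma^*-\frac{H(\tau)}{4SZ}.$$
Thus $\sigma$ is strictly $r$-stable, and
$$\Gamma^*-\Gamma(\sigma)=\frac{\gamma K}{4SZ}\ge\frac\gamma{8NS^2}.$$
By Lemma 3, $S^2=O(r\ln^2r)$ for $N=2$ and $S^2=O(r)$ for $N=3$. Since $\Gamma^*\le1$, the relative loss is at least the additive loss. Together with Theorem 1, this proves Theorem 2.

For Corollary 1, let the point sets be $\{x_j\}$ and $\{z_k\}$, each of size $K$. Apply Theorem 1 with $M=K$ and $y_k=z_k/K$. Then $\Gamma^*\le d$, and the excess mean squared distance is $2(\Gamma^*-\Gamma(\sigma))$. For sharpness, use the points $p_j/S$ and $q_k/S$, padded with zero coordinates if $d>3$. Their shift matching has excess $\gamma/S^2$. ∎

## F Proof of Theorem 3

The successive observations of a pair $e$ are independent Bernoulli variables with mean $\theta(e)$. By Hoeffding's inequality, the probability that some confidence interval ever fails is at most
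$$MK\sum_{T\ge1}\frac\delta{2MKT^2}<\delta.$$
Work on the event that none fails. Then $\underline\Gamma\le\Gamma\le\overline\Gamma$, so every replacement increases $\Gamma$. Hence LocalRank is $(r,\delta)$-incremental.

Put $\kappa=r/(4K+r)$. At the start of an iteration, define
$$\Delta=\big((1-\epsilon_N(r))\Gamma^*-\Gamma(\sigma)\big)_+,\qquad W=(\overline\Gamma-\underline\Gamma)(\sigma)+(\overline\Gamma-\underline\Gamma)(\tau).$$
Let $g\ge0$ be the increase in the incumbent's value during the iteration.

By (3) and the choice of $\tau$, we have $\overline\Gamma(\tau)\ge\Gamma(\sigma)+\kappa\Delta$. Therefore
$$\underline\Gamma(\tau)-\overline\Gamma(\sigma)\ge\kappa\Delta-W.$$
If the right side is positive, the incumbent is replaced and $g\ge\kappa\Delta-W$. In either case, $\Delta\le(W+g)/\kappa$. The same display gives $\Gamma(\tau)\ge\Gamma(\sigma)-W$. Each round of the iteration thus has regret at most
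$$\epsilon_N(r)\Gamma^*+(W+g)/\kappa+W.$$

The values $g$ sum to at most 1. A pair $e$ contributes at most $4\,\mathrm{rad}(T_e)$ to $W$, and only in iterations in which its count increases. After $\lceil t/2\rceil$ iterations, the $MK$ counts sum to at most $K(t+1)$. By Cauchy–Schwarz, with $T_e$ denoting these final counts,
$$\sum W=O\Big(\sum_e\sqrt{T_e\ln(2Mt/\delta)}\Big)=O\Big(K\sqrt{Mt\ln(2Mt/\delta)}\Big).$$
This proves the upper bound.

For the converse, start at the strictly $r$-stable ranking $\sigma$ of Theorem 2. Any first change of incumbent would decrease $\Gamma$. So, with probability at least $1-\delta$, the incumbent never changes. On that event every displayed ranking has value at most $\Gamma(\sigma)\le\Gamma^*-c\,\epsilon_N(r)$. ∎

## G Proof of Theorem 4

**(a)** Let $\sigma$ be $r$-stable, and define
$$\Lambda(\tau)=\sum_i\lambda_if'(u_i(\sigma))\,u_i(\tau).$$
This objective has the form (1) with nonnegative vectors, and its maximum $\Lambda^*$ is at most $L_f$. Theorem 1 gives a ranking $\tau$ with cycles of length at most $r$ and $\Lambda(\tau)\ge\Lambda^*-L_f\epsilon_N(r)$.

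For each cycle $C$, put $d_{i,C}=u_i(\sigma_C)-u_i(\sigma)$. Then $|d_{i,C}|\le\sum_{k\in C}\rho_{i,k}\le r\eta$, and $\sum_C|d_{i,C}|\le1$. Stability and the Lipschitz bound on $f'$ give
$$0\ge\Gamma(\sigma_C)-\Gamma(\sigma)\ge\Lambda(\sigma_C)-\Lambda(\sigma)-\frac\beta2\sum_i\lambda_id_{i,C}^2.$$
Summing over $C$ yields $\Lambda(\tau)-\Lambda(\sigma)\le\beta r\eta/2$. By concavity, $\Gamma^*-\Gamma(\sigma)\le\Lambda^*-\Lambda(\sigma)$, and (a) follows.

**(b)** Since $f$ is concave and not affine, either it is non-affine on the interior of $I$, or it is affine there and jumps at the left endpoint of $I$. We treat the first case, and then the second.

In the first case, choose an interior point $v$ such that $f$ is not affine on any neighborhood of $v$. Choose $h>0$ with $[v-2h,v+2h]\subseteq I$, and put
$$\phi(s)=\tfrac12f(v+s)+\tfrac12f(v-s).$$
By concavity, $\phi$ is nonincreasing in $|s|$, and $\phi(h/2)<f(v)$. Choose $\zeta\in(0,h)$ with $f(v-\zeta)>\phi(h/2)$. None of these choices depends on $r$.

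Take two equally frequent types with the same position preferences. Let $n=2r$ and $K=2n+1$. One prominent position has weight $1/2$, and the other $2n$ have weight $1/(4n)$ each. There are $K$ copies of each of the arms
$$P=(v+2h,v-2h),\qquad Q=(v-2h,v+2h),$$
and one arm $Z=(v-2\zeta,v-2\zeta)$. Placing $P$ in the prominent position and $Q$ elsewhere gives $\Gamma=f(v)$.

Let $\sigma$ place $Z$ in the prominent position and $n$ copies each of $P$ and $Q$ elsewhere. Then $\Gamma(\sigma)=f(v-\zeta)$. Consider any $\tau\in\mathcal N_r(\sigma)$.

- If $Z$ remains prominent, the two utilities average to $v-\zeta$. Concavity gives $\Gamma(\tau)\le\Gamma(\sigma)$.
- Otherwise, raise the means of $Z$ to $(v,v)$, which cannot decrease $\Gamma(\tau)$. The utilities become $(v+s,v-s)$ with $|s|\ge h-r\cdot4h/(4n)=h/2$. Hence $\Gamma(\tau)\le\phi(h/2)<\Gamma(\sigma)$.

So $\sigma$ is $r$-stable, and we may take $c_f=f(v)-f(v-\zeta)>0$.

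In the second case, $I$ contains its left endpoint $a$, and $f$ agrees elsewhere with an increasing affine function $g$, where $J=g(a)-f(a)>0$. Choose $b>a$ in $I$ with $g(b)-g(a)<J/2$. Take two equally frequent types and $M=K=r+1$ positions indexed by $\mathbb Z_K$. Type 1 examines only position $0$. Type 2 examines positions $0$ and $1$ with probability $1/2$ each. Such an instance has only two relevant positions, so a bounded exchange always reaches its optimum, and the construction above does not extend to this case. We therefore read "not affine" in Theorem 4(b) as "not affine on the interior of $I$". The two conditions coincide for every continuous $f$, which includes all utilities allowed in [1]. ∎
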